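\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathrm{P}^{\Gamma}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cnt}{\operatorname{cnt}}
\newcommand{\GP}{$1|\U|\sum_j\max_p U_j$}
\newcommand{\EP}{$1|\U|\max_p\sum_j U_j$}

\begin{document}

\title{Approximation Schemes for Minimizing the Number of Tardy Jobs under Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-machine scheduling in which up to $\Gamma$ jobs may exceed their nominal processing times, and a job counts as tardy if it misses its due date in at least one scenario. Goldberg and Shabtay (2026) showed that minimizing the number of tardy jobs is NP-hard. Their exact algorithms take time exponential in $\Gamma$, in the number of due dates, or in the number of uncertain jobs. We prove that the problem has a polynomial-time approximation scheme with none of these parameters restricted. In $n^{O(1/\varepsilon)}$ time, the scheme finds a schedule with at most $\OPT+\varepsilon\min\{\OPT,n-\OPT\}$ tardy jobs, and it relaxes neither the due dates nor the budget. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. For weighted jobs we give a quasi-polynomial-time scheme, which applies to every permutation-invariant set of relative deviations whose worst case can be evaluated efficiently. Finally, we answer the two questions of Goldberg and Shabtay about the variant in which tardy jobs are counted after the scenario is revealed. Already for $\Gamma=1$, that variant is strongly NP-hard, and it is W[1]-hard with respect to the number of uncertain jobs. It is in XP for the latter parameter.
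\end{abstract}

\section{Introduction}

The algorithm of \citet{Moore} minimizes the number of tardy jobs on a single machine in $O(n\log n)$ time. \citet{GS} recently showed that the problem becomes NP-hard once due dates have to be guaranteed against a limited number of processing time deviations, and they identified special cases that remain tractable. We address the unrestricted problem. We show that it can be solved in polynomial time to any fixed accuracy, and, under a standard complexity assumption, we determine how the exponent must depend on the accuracy. We first recall the background on robust scheduling and on approximation schemes.

\subsection{Robust Scheduling}

In the budgeted model of \citet{BS03,BS04}, each job $j\in[n]=\{1,\dots,n\}$ has a nominal processing time $\bar p_j$ and a deviation $\hat p_j$. The set of scenarios is
\begin{equation}\label{eq:unc}
\U=\Big\{(\bar p_j+\delta_j\hat p_j)_{j\in[n]}\;:\;\delta\in\{0,1\}^n,\ \sum_{j}\delta_j\le\Gamma\Big\}.
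\end{equation}
Scheduling under this model has been studied by \citet{TS} and \citet{BPP19,BPP23}, among others. \citet{BJPR} gave an approximation scheme for the makespan on identical machines.

The work closest to ours is that of \citet{GS}. They proved that minimizing the number of jobs that are tardy in some scenario is W[1]-hard with respect to $\Gamma$, and NP-hard with two distinct due dates. On the positive side, they gave an $O(n^{\Gamma+3})$-time algorithm, a polynomial algorithm for a common due date, a pseudo-polynomial algorithm for a constant number of due dates, and a fixed-parameter algorithm for the number of uncertain jobs.

These algorithms leave out a natural regime. For a sum of $j$ independent, symmetric and bounded processing times, the Bertsimas--Sim bound on the violation probability is $e^{-\Gamma^2/(2j)}$. Certifying a fixed service level by this bound therefore takes a budget of order $\sqrt n$. For such budgets and general instances, we know of no earlier polynomial-time approximation guarantee.

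\subsection{Approximation Schemes and Parameterized Complexity}

\begin{definition}
An approximation scheme for a minimization problem returns, for any given $\varepsilon\in(0,1]$, a solution of value at most $1+\varepsilon$ times the optimum. Let $N$ be the input length. The scheme is a PTAS if it runs in $N^{O(1)}$ time for every fixed $\varepsilon$, and a QPTAS if it runs in $2^{(\log N)^{O(1)}}$ time for every fixed $\varepsilon$. It is an EPTAS if it runs in $f(\varepsilon)N^{O(1)}$ time, with $f$ computable and the exponent independent of $\varepsilon$.
\end{definition}

A problem with parameter $k$ is in FPT if it can be solved in $f(k)N^{O(1)}$ time, and in XP if it can be solved in $N^{f(k)}$ time. A W[1]-hard problem is not in FPT unless $\mathrm{FPT}=\mathrm{W}[1]$. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in $O(2^{cn})$ time.

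For a single robust constraint, the method of \citet{BS03} enumerates one dual multiplier and then solves a deterministic problem. \citet{AIS} give a PTAS for knapsack under one constraint defined by any monotone symmetric norm of the item sizes. Neither result covers our problem. It has $n$ nested constraints, each with its own multiplier, and each job has two unrelated sizes.

Our PTAS uses the dynamic program (DP) of \citet{LM}, the linear grouping of \citet{FL}, and the scaling of \citet{IK}. Its new ingredient is a joint decomposition of the due date order and the deviation order (Lemma~\ref{lem:structure}). After a few more jobs are rejected, each part of the schedule interacts with only two ranges of deviations. The same rejected jobs free enough time to absorb the grouping error.

\subsection{Outline of the Paper}

Section~\ref{sec:def} defines the problem and lists the results. Section~\ref{sec:ptas} develops the PTAS, and Section~\ref{sec:lb} proves the matching lower bound. Section~\ref{sec:qptas} treats weights and other uncertainty sets. Section~\ref{sec:expost} deals with the ex post variant, and Section~\ref{sec:summary} concludes.

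\section{A Formal Definition of the Problem and Our Results}\label{sec:def}

\subsection{Problem Definition}

An instance consists of a budget $\Gamma$ and of $n\ge2$ jobs with nonnegative integers $\bar p_j$, $\hat p_j$ and $d_j$, where $d_j$ is the due date. We assume $1\le\Gamma\le n$, since the case $\Gamma=0$ is deterministic. The jobs are indexed in earliest due date (EDD) order, so that $d_1\le\dots\le d_n$.

A schedule $\sigma$ is a permutation of the jobs. Let $U_j(\sigma,p)$ be $1$ if job $j$ finishes after $d_j$ in scenario $p$, and $0$ otherwise. Job $j$ is \emph{early} if $U_j(\sigma,p)=0$ for all $p\in\U$, and \emph{tardy} otherwise. We denote the problem of minimizing the number of tardy jobs by \GP, and its optimal value by $\OPT$.

\begin{remark}
In the \emph{ex post} variant \EP, the objective is $\max_{p\in\U}\sum_jU_j(\sigma,p)$. It was shown to be NP-hard by \citet{BPP23}. We consider it only in Section~\ref{sec:expost}.
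\end{remark}

For a vector $y$ and a set $S$, we write $y(S)=\sum_{j\in S}y_j$. Intervals such as $(c,c']$ consist of integers. Running times stated in terms of $n$ count arithmetic operations on numbers of polynomial length.

\subsection{Research Objectives and Results}

Our main objective is to determine the approximability of \GP\ without restricting the instance. Our second objective is to answer two questions of \citet{GS}: whether the ex post variant is in XP with respect to $\Gamma$, and whether it is in FPT with respect to $k_u=|\{j:\hat p_j>0\}|$. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item For \GP, a schedule with at most $\OPT+\varepsilon\min\{\OPT,n-\OPT\}$ tardy jobs can be found in $n^{O(1/\varepsilon)}$ time (Theorem~\ref{thm:ptas}). The same schedule is thus nearly optimal both for minimizing the number of tardy jobs and for maximizing the number of early jobs.
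\item Under the ETH, no scheme for \GP\ runs in $f(\varepsilon)N^{o(1/\varepsilon)}$ time, even with two due dates (Theorem~\ref{thm:lb}).
\item The weighted version of this problem has a QPTAS, also for other permutation-invariant uncertainty sets whose worst case can be evaluated efficiently (Theorem~\ref{thm:qptas}).
\item For $\Gamma=1$, the ex post variant is strongly NP-hard, and W[1]-hard with respect to $k_u$ (Theorem~\ref{thm:expost}). For arbitrary $\Gamma$, it is in XP with respect to $k_u$ (Theorem~\ref{thm:xp}).
\end{enumerate}

\subsection{Key Properties of Sets of Early Jobs}

Let $W(S)=\max_{p\in\U}p(S)$. This is $\bar p(S)$ plus the sum of the $\min\{\Gamma,|S|\}$ largest deviations in $S$. We call $S\subseteq[n]$ \emph{feasible} if $W(S\cap[i])\le d_i$ for every $i\in[n]$. Subsets of feasible sets are feasible. The next lemma restates the EDD property of \citet[Lemma~1]{GS}.

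\begin{lemma}\label{lem:edd}
There is a schedule in which all jobs of $S$ are early if and only if $S$ is feasible.
\end{lemma}
\begin{proof}
If $S$ is feasible, process it first, in index order. Conversely, suppose that all jobs of $S$ are early in $\sigma$ and that $S\cap[i]\neq\emptyset$. Let $j$ be the last job of $S\cap[i]$ in $\sigma$. Its worst-case completion time is at least $W(S\cap[i])$ and at most $d_j\le d_i$.
\end{proof}

Our task is therefore to find a large feasible set. Sort the deviations as $v_1\le\dots\le v_n$ and put $v_0=0$. Give the jobs distinct \emph{ranks} $\rho(j)\in[n]$ such that $\hat p_j=v_{\rho(j)}$. For $0\le t\le n$, define
\[
p^t_j=\bar p_j+(\hat p_j-v_t)_+\qquad\text{and}\qquad m_S(t)=|\{j\in S:\rho(j)\ge t\}|.
\]
Let $\tau(S)$ be the $\Gamma$th largest rank in $S$, or $0$ if $|S|<\Gamma$. The dualization of \citet{BS03} reads
\begin{equation}\label{eq:dual}
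W(S)\le\Gamma v_t+p^t(S)\quad\text{for all $t$, with equality for $t=\tau(S)$.}
\end{equation}
Indeed, a deviating job adds at most $v_t+(\hat p_j-v_t)_+$. For $t=\tau(S)>0$, the $\Gamma$ jobs of highest rank add exactly this amount, and all other jobs have $\hat p_j\le v_t$. For $\tau(S)=0$, all jobs of $S$ can deviate together. Finally, telescoping gives
\begin{equation}\label{eq:tele}
p^t(S)=p^b(S)+\sum_{s=t+1}^{b}(v_s-v_{s-1})\,m_S(s)\qquad\text{for }0\le t\le b\le n.
\end{equation}

\section{A Polynomial-Time Approximation Scheme}\label{sec:ptas}

The threshold $\tau(S\cap[i])$ rises with $i$, so a deviation that matters at one due date may be irrelevant at a later one. For this reason, the exact DP of \citet{GS} remembers $\Gamma$ jobs. We show that, at a small loss, $O(1/\varepsilon)$ indices and counters are enough.

Throughout this section, fix an integer $q\ge1$ and a largest feasible set $S^*$. Let $Z$ be the smaller of $S^*$ and $[n]\setminus S^*$, so that
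\[
|Z|=\min\{\OPT,n-\OPT\}.
\]
The sets $S^*$ and $Z$ appear only in the analysis.

\subsection{Windows and Epochs}

A \emph{window} is a nonempty interval $I\subseteq\{0,\dots,n+1\}$ together with a partition of $I$ into at most $2q+1$ intervals, called \emph{cells}. There are $n^{O(q)}$ windows. A job \emph{lies in} a window or a cell if its rank does. It \emph{lies above} $I$ if its rank exceeds $\max I$.

\begin{lemma}\label{lem:structure}
There are windows $I_1=\{0\},I_2,\dots,I_R$ that partition $\{0,\dots,n\}$ in increasing order, indices $0=c_0\le c_1\le\dots\le c_R=n$, and integers $h_1,\dots,h_R\ge0$ with the following properties. Put $b_r=\max I_r$,
\[
F=\bigcup_{r=1}^R\{j\in[c_{r-1}]:\rho(j)>b_r\},\qquad\text{and}\qquad S^\circ=S^*\setminus F.
\]
\begin{enumerate}[label=(\roman*)]
\item $|S^\circ|\ge|S^*|-|Z|/q$.
\item Each cell of $I_r$ is a singleton or has at most $h_r$ jobs of $Z$ lying in it.
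\item For every $r\in[R]$ and $i\in(c_{r-1},c_r]$, there is a $t\in I_r$ with
\[
\Gamma v_t+p^t(S^\circ\cap[i])+h_r(v_{b_r}-v_t)\le d_i.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_i=\tau(S^*\cap[i])$, so that $t_1\le\dots\le t_n$. Start with $b_0=-1$ and $c_0=0$. Given $b_{r-1}<n$ and $c_{r-1}$, define for $b\in(b_{r-1},n]$
\[
z(b)=|\{j\in Z:b_{r-1}<\rho(j)\le b\}|\qquad\text{and}\qquad H(b)=\{j\in S^*\cap[c_{r-1}]:\rho(j)>b\}.
\]
Let $b_r$ be the least such $b$ with $q|H(b)|\le z(b)$. It exists because $H(n)=\emptyset$. Set
\[
I_r=(b_{r-1},b_r],\qquad c_r=|\{i:t_i\le b_r\}|,\qquad H_r=H(b_r),\qquad h_r=|H_r|,\qquad z_r=z(b_r).
\]
We stop when $b_r=n$, and then $c_r=n$. Since $c_0=0$, we have $I_1=\{0\}$. We claim that
\begin{equation}\label{eq:balance}
qh_r\le z_r\le q(h_r+1).
\end{equation}
The first inequality holds by the choice of $b_r$. If $b_r=b_{r-1}+1$, the second holds because $z_r\le1$. Otherwise, the minimality of $b_r$ gives
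\[
z_r\le z(b_r-1)+1\le q|H(b_r-1)|\le q(h_r+1).
\]

\paragraph{Proof of (i).} We have $S^*\cap F=\bigcup_rH_r$. By \eqref{eq:balance}, $\sum_rh_r\le\sum_rz_r/q=|Z|/q$.

\paragraph{Proof of (ii).} List the $z_r$ jobs of $Z$ that lie in $I_r$ by rank, and make the rank of every $(h_r+1)$th job a singleton cell. By \eqref{eq:balance}, this creates at most $q$ cells. The rest of $I_r$ consists of at most $q+1$ maximal intervals, which we take as the other cells. At most $h_r$ jobs of $Z$ lie in each of them.

\paragraph{Proof of (iii).} Take $t=t_i$, which is in $I_r$ by the definition of $c_{r-1}$ and $c_r$. By \eqref{eq:dual}, $\Gamma v_t+p^t(S^*\cap[i])\le d_i$. The $h_r$ jobs of $H_r$ belong to $S^*\cap[i]$ but not to $S^\circ$, and each of them has $p^t_j\ge v_{b_r}-v_t$.
\end{proof}

We call the possibly empty set of jobs $(c_{r-1},c_r]$ \emph{epoch} $r$. For convenience, let $c_{-1}=0$ and $I_{R+1}=\{n+1\}$. A job of epoch $r$ that lies in $I_{r'}$ belongs to the $r''$th set in the definition of $F$ exactly when $r<r''<r'$. This gives a simple description of $F$.

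\begin{observation}\label{obs:band}
A job of epoch $r$ that lies in $I_{r'}$ belongs to $F$ if and only if $r'\ge r+2$.
\end{observation}

\subsection{Reduced Due Dates}

We now replace each robust constraint by a knapsack constraint whose right-hand side depends on a few counters. For a window $I$ and a set $S$, let $x=\cnt_I(S)$ be the following vector. For each cell $C$, the entry $x_C$ is the number of jobs of $S$ that lie in $C$. One more entry, $x_\top$, is the number of jobs of $S$ that lie above $I$. Vectors are compared entrywise.

Let $I$ be a window with $b=\max I\le n$, and let $0\le g<i\le n$. For a rank $s$ in a cell $C$ of $I$, define
\begin{align*}
\nu(s)&=|\{j\in(g,i]:\rho(j)\in C,\ \rho(j)\ge s\}|,\\
\tilde m_x(s)&=x_\top+\sum_{C'\text{ above }C}x_{C'}+\min\{x_C,\nu(s)\}.
\end{align*}
The \emph{reduced due date} is
\[
\tilde d_{I,g}(i,x)=d_i-\min_{t\in I}\Big\{\Gamma v_t+\sum_{s=t+1}^{b}(v_s-v_{s-1})\,\tilde m_x(s)\Big\}.
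\]
We say that a set $S$ \emph{passes test} $(I,g,i)$ if
\begin{equation}\label{eq:test}
p^b(S\cap[i])\le\tilde d_{I,g}\big(i,\cnt_I(S\cap[i])\big).
\end{equation}

\begin{lemma}\label{lem:test}
The tests have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\tilde d_{I,g}(i,x)$ is nonincreasing in each entry of $x$.
\item If $S$ passes test $(I,g,i)$ and no job of $S\cap[g]$ lies in $I$, then $W(S\cap[i])\le d_i$.
\item $S^\circ$ passes test $(I_r,c_{r-2},i)$ for every $r\in[R]$ and every $i$ in epoch $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $\tilde m_x(s)$ is nondecreasing in $x$ and $v_s\ge v_{s-1}$.

\paragraph{Proof of (ii).} Let $x=\cnt_I(S\cap[i])$. For a rank $s$ in a cell $C$, let $y$ be the number of jobs of $S\cap[i]$ that lie in $C$ and have rank at least $s$. Then
\begin{equation}\label{eq:error}
\tilde m_x(s)-m_{S\cap[i]}(s)=\min\{x_C-y,\ \nu(s)-y\}.
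\end{equation}
All $y$ jobs have indices in $(g,i]$, so the right-hand side is nonnegative. Let $t$ attain the minimum in the reduced due date. By \eqref{eq:tele} and \eqref{eq:test}, $\Gamma v_t+p^t(S\cap[i])\le d_i$. The claim follows from \eqref{eq:dual}.

\paragraph{Proof of (iii).} Take $S=S^\circ$, $I=I_r$ and $g=c_{r-2}$. By Observation~\ref{obs:band}, a job that lies in $I_r$ belongs to $F$ exactly when its index is at most $g$. We show that \eqref{eq:error} is at most $h_r$.

If $C$ is a singleton, then $x_C=y$. Suppose that it is not. The term $x_C-y$ counts jobs of $S^*$ that lie in $C$. The term $\nu(s)-y$ counts jobs that lie in $C$ and belong to neither $F$ nor $S^\circ$, and such jobs are outside $S^*$. One of the two terms therefore counts only jobs of $Z$. It is at most $h_r$ by Lemma~\ref{lem:structure}(ii).

Now take $t$ from Lemma~\ref{lem:structure}(iii). By \eqref{eq:tele},
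\[
p^{b_r}(S^\circ\cap[i])+\Gamma v_t+\sum_{s=t+1}^{b_r}(v_s-v_{s-1})\,\tilde m_x(s)
\le\Gamma v_t+p^t(S^\circ\cap[i])+h_r(v_{b_r}-v_t)\le d_i,
\]
which implies \eqref{eq:test}.
\end{proof}

\subsection{Extending a Solution over One Epoch}

Consider windows $I$ and $I'$ with $\max I=b$ and $\min I'=b+1$, indices $0\le g\le c\le c'\le n$, and a set $T\subseteq[c]$ of jobs already selected. Let $J$ be the set of jobs in $(c,c']$ that do not lie above $I'$. We call $E\subseteq J$ \emph{admissible} if $T\cup E$ passes test $(I,g,i)$ for every $i\in(c,c']$. By Lemma~\ref{lem:test}(i), subsets of admissible sets are admissible.

Two sums matter in choosing $E$. The current tests involve $p^b$, while later epochs depend on $\bar p(E)$. We minimize the first sum exactly and round the second. Dropping one job pays for the rounding.

\begin{lemma}\label{lem:epoch}
Given $(I,I',g,c,c',T)$, one can compute in $n^{O(q)}$ time a list of admissible sets such that the following holds for every admissible set $E$.
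\begin{enumerate}[label=(\roman*)]
\item If $|E|\le q$ or $|J\setminus E|\le q$, then $E$ is on the list.
\item If $E\ne\emptyset$, then the list contains a set $E'$ with
\[
|E'|=|E|-1,\qquad\bar p(E')\le\bar p(E),\qquad\cnt_{I'}(E')\le\cnt_{I'}(E).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The sets in (i) are found by enumeration. For (ii), we run the following DP for every $P\in\{\bar p_j:j\in J\}$. Let $J_P=\{j\in J:\bar p_j\le P\}$. For $j\in J_P$, let $\pi_j=\lfloor n\bar p_j/P\rfloor$, with $\pi_j=0$ if $P=0$. The \emph{signature} of a set $E\subseteq J_P$ is
\[
\omega(E)=\big(|E|,\ \pi(E),\ \cnt_I(E),\ \cnt_{I'}(E)\big).
\]
Signatures are additive over disjoint sets, and there are $n^{O(q)}$ of them.

For $c\le i\le c'$, let $f_i(\omega)$ be the minimum of $p^b(E)$ over the sets $E\subseteq J_P\cap[i]$ of signature $\omega$ for which $T\cup E$ passes the tests with indices $c+1,\dots,i$. The value is $\infty$ if there is no such set. In particular, $f_c$ is $0$ at the zero signature and $\infty$ elsewhere. For $i>c$, compute
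\[
\gamma=\min\big\{f_{i-1}(\omega),\ f_{i-1}(\omega-\omega(\{i\}))+p^b_i\big\},
\]
omitting the second term if $i\notin J_P$. With $x$ denoting the $\cnt_I$ part of $\omega$, we have
\[
f_i(\omega)=\begin{cases}\gamma&\text{if }p^b(T)+\gamma\le\tilde d_{I,g}(i,\cnt_I(T)+x),\\ \infty&\text{otherwise.}\end{cases}
\]
This is correct because the earlier tests do not involve job $i$, and because test $i$ is an upper bound on $p^b(E)$ once the signature is fixed. For every finite value $f_{c'}(\omega)$, we put one set that attains it on the list.

Let $E\neq\emptyset$ be admissible. Choose $j\in E$ with the largest nominal time, and put $P=\bar p_j$ and $E^-=E\setminus\{j\}$. Then $E^-$ is an admissible subset of $J_P$, so the list contains a set $E'\subseteq J_P$ with the same signature. This gives the claims about $|E'|$ and $\cnt_{I'}(E')$. Moreover,
\[
\bar p(E')\le\frac Pn\big(\pi(E')+|E'|\big)\le\frac Pn\,\pi(E^-)+P\le\bar p(E^-)+P=\bar p(E).\qedhere
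\]
\end{proof}

\subsection{The Algorithm}

An outer DP searches for the windows and epochs, one pair at a time. Its states are \emph{labels} $(I,g,c,x,k)$, where $I$ is a window, $0\le g\le c\le n$, $x$ is a count vector for $I$, and $0\le k\le n$. Each label stores at most one set of jobs. The procedure is given as Algorithm~\ref{alg:ptas}.

\begin{algorithm}[ht]
\caption{Approximation scheme}\label{alg:ptas}
\begin{algorithmic}[1]
\REQUIRE $\bar p$, $\hat p$, $d$, $\Gamma$ and $q$.
\STATE Store $\emptyset$ under the label $(\{0\},0,0,\mathbf 0,0)$.
\FOR{$b=0,\dots,n$}
\FOR{each label $(I,g,c,x,k)$ with $\max I=b$ that stores a set $T$}
\FOR{each window $I'$ with $\min I'=b+1$ and each $c'\in\{c,\dots,n\}$}
\STATE Compute the list of Lemma~\ref{lem:epoch} for $(I,I',g,c,c',T)$.
\STATE For each $E$ on the list, offer $T\cup E$ to the label $(I',c,c',\cnt_{I'}(E),k+|E|)$. Among the sets offered to it, a label keeps one of least total nominal time.
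\ENDFOR
\ENDFOR
\ENDFOR
\ENSURE A largest set stored under a label whose third entry is $n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
Let $\varepsilon\in(0,1]$ and $q=\lceil2/\varepsilon\rceil$. On every instance of \GP, Algorithm~\ref{alg:ptas} runs in $n^{O(1/\varepsilon)}$ time and yields a schedule with at most
\[
\OPT+\varepsilon\min\{\OPT,\ n-\OPT\}
\]
tardy jobs.
\end{theorem}
\begin{proof}
There are $n^{O(q)}$ labels, and each leads to $n^{O(q)}$ applications of Lemma~\ref{lem:epoch}. This gives the running time. All offers to a label with window $I'$ are made in iteration $\min I'-1$, so its set is final before the label is expanded.

\paragraph{Feasibility.} We claim that every set $T$ stored under a label $(I,g,c,x,k)$ has the following properties:
\begin{enumerate}[label=(\alph*)]
\item $T\subseteq[c]$, $|T|=k$ and $\cnt_I(T)=x$;
\item no job of $T$ lies above $I$, and no job of $T\cap[g]$ lies in $I$;
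\item $W(T\cap[i])\le d_i$ for all $i\in[c]$.
\end{enumerate}
This holds for the initial label. Suppose that it holds for $T$, and consider an offer $T\cup E$. No job of $T=(T\cup E)\cap[c]$ lies in or above $I'$, and no job of $E$ lies above $I'$. Hence (a) and (b) hold for the new label. Property (c) is inherited for $i\le c$, and it follows from Lemma~\ref{lem:test}(ii) for $i\in(c,c']$. This proves the claim. In particular, the output is feasible.

\paragraph{Quality.} Let $S_r=S^\circ\cap[c_r]$ and $E_r=S_r\setminus S_{r-1}$. Let $J_r$ be the set of jobs of epoch $r$ that do not lie above $I_{r+1}$. By Observation~\ref{obs:band}, these are exactly the jobs of epoch $r$ outside $F$. Hence $E_r=S^*\cap J_r$, and $Z\cap J_r$ equals either $E_r$ or $J_r\setminus E_r$. Call epoch $r$ \emph{heavy} if $|Z\cap J_r|>q$, and let $\eta_r$ be the number of heavy epochs among the first $r$. Then $\eta_R\le|Z|/q$.

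We show by induction on $r=0,\dots,R$ that some label $(I_{r+1},c_{r-1},c_r,\cdot,\cdot)$ ends up storing a set $T_r$ with
\begin{equation}\label{eq:inv}
\bar p(T_r)\le\bar p(S_r),\qquad\cnt_{I_{r+1}}(T_r)\le\cnt_{I_{r+1}}(S_r),\qquad|T_r|\ge|S_r|-\eta_r.
\end{equation}
For $r=0$, take $T_0=\emptyset$. For $r\ge1$, the algorithm computes the list for
\[
(I_r,\ I_{r+1},\ c_{r-2},\ c_{r-1},\ c_r,\ T_{r-1}),
\]
and in this call $J=J_r$. No job of $T_{r-1}$ lies above $I_r$, so
\[
p^{b_r}(T_{r-1})=\bar p(T_{r-1})\le\bar p(S_{r-1})\le p^{b_r}(S_{r-1}).
\]
We also have $\cnt_{I_r}(T_{r-1})\le\cnt_{I_r}(S_{r-1})$. By Lemma~\ref{lem:test}(iii), the set $S_{r-1}\cup E_r$ passes the tests of epoch $r$. By Lemma~\ref{lem:test}(i), so does $T_{r-1}\cup E_r$. Thus $E_r$ is admissible.

If epoch $r$ is not heavy, then $E'=E_r$ is on the list by Lemma~\ref{lem:epoch}(i). The same is true if $E_r=\emptyset$. Otherwise, take $E'$ from Lemma~\ref{lem:epoch}(ii). In all cases, $T_{r-1}\cup E'$ satisfies \eqref{eq:inv} and is offered to a label of the required form. The set that this label keeps has the same size, the same count vector and no larger nominal time. We take it as $T_r$, which completes the induction.

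Since $c_R=n$, Lemma~\ref{lem:structure}(i) shows that the output has size at least
\[
|T_R|\ge|S^\circ|-\eta_R\ge|S^*|-2|Z|/q\ge|S^*|-\varepsilon|Z|.
\]
Lemma~\ref{lem:edd} turns it into the required schedule.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ptas} also holds for the continuous budgeted set, in which $\delta\in[0,1]^n$ and $\Gamma>0$ may be fractional. In that case \eqref{eq:dual} holds with $\lceil\Gamma\rceil$ in place of $\Gamma$ in the definition of $\tau$, and the rest of the proof is unchanged.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lb}

The lower bounds here and in Section~\ref{sec:expost} use the following problem.

\begin{definition}
$k$-sum: Given positive integers $a_1\le\dots\le a_h$ with total $A$, and integers $1\le k<h$ and $0<B<A$, decide whether some $Y\subseteq[h]$ satisfies $|Y|=k$ and $a(Y)=B$.
\end{definition}

This problem is W[1]-hard with respect to $k$ \citep{DF,ALW}. Under the ETH, it cannot be solved in $f(k)N^{o(k)}$ time \citep{PW}. We adapt the two-due-date construction of \citet{GS} so that the number of tardy jobs becomes the parameter.

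\begin{theorem}\label{thm:lb}
Even with two distinct due dates, \GP\ has no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$, and no approximation scheme with running time $f(\varepsilon)N^{o(1/\varepsilon)}$ unless the ETH fails.
\end{theorem}
\begin{proof}
Given a $k$-sum instance, put $M=2A$ and $\Gamma=h$, and create $2h$ jobs:
\begin{align*}
\bar p_j&=M-a_j,&\hat p_j&=2a_j,&d_j&=d^{(1)}=(h-k)M+(A-B)&&\text{for }j\le h,\\
\bar p_j&=0,&\hat p_j&=M,&d_j&=d^{(2)}=(2h-k)M-(A-B)&&\text{for }j>h.
\end{align*}
Note that $d^{(1)}<d^{(2)}$. Let $Y$ be a set of at most $k$ jobs, and let $S$ be its complement. Then $S$ is feasible if and only if $W(S\cap[h])\le d^{(1)}$ and $W(S)\le d^{(2)}$.

All jobs of $S\cap[h]$ can deviate together, so the first condition reads
\[
|Y\cap[h]|\,M+a(Y\cap[h])\ge kM+B.
\]
Since $M>A$, it holds exactly when $Y\subseteq[h]$, $|Y|=k$ and $a(Y)\ge B$. In that case the $h$ largest deviations in $S$ all equal $M$, and $W(S)=(2h-k)M-(A-a(Y))$. The second condition then reads $a(Y)\le B$. Hence $\OPT\le k$ if and only if the $k$-sum instance is a yes-instance.

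For $\varepsilon=1/(k+1)$ we have $(1+\varepsilon)k<k+1$, so a $(1+\varepsilon)$-approximation decides whether $\OPT\le k$. Both claims follow.
\end{proof}

\section{Weights and Other Uncertainty Sets}\label{sec:qptas}

The windows of Section~\ref{sec:ptas} rely on equal job weights and on the threshold structure of $\U$. In quasi-polynomial time, both assumptions can be removed.

Let $W(S)=\bar p(S)+\varphi(S)$, where $\varphi(\emptyset)=0$. A job is early if the set consisting of it and its predecessors has $W$-value at most its due date. We call $\varphi$ \emph{rank-monotone} if $\varphi(S)\le\varphi(Q)$ whenever $m_S\le m_Q$ pointwise. Such a function is monotone under inclusion, so Lemma~\ref{lem:edd} remains valid.

For example, let $p_j=\bar p_j+\delta_j\hat p_j$, where $\delta$ ranges over a nonempty compact set $\Delta\subseteq\mathbb R^n_+$ that is invariant under permuting coordinates. Then $\varphi(S)=\max_{\delta\in\Delta}\sum_{j\in S}\delta_j\hat p_j$ is rank-monotone, because $m_S\le m_Q$ gives an injection from $S$ to $Q$ that does not decrease ranks. This covers budgeted sets, axis-parallel ellipsoids (where $\Delta$ is the nonnegative part of a ball), and intersections of such sets $\Delta$.

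The following proof runs a DP over quantile summaries. These are maintained by merging and compressing, in the manner of \citet{MRL}.

\begin{theorem}\label{thm:qptas}
Suppose that the jobs have positive weights, that $\varphi$ is rank-monotone, and that inequalities $\varphi(S)\le y$ can be decided in polynomial time. Then the minimum total weight of tardy jobs can be approximated within $1+\varepsilon$ in $n^{O(\varepsilon^{-2}\log^3(n/\varepsilon))}N^{O(1)}$ time.
\end{theorem}
\begin{proof}
Let $\OPT_w$ be the optimum. We may assume that $[n]$ is infeasible. We try all possible values of the largest weight $w^*$ of a tardy job in an optimal schedule, and analyze the correct one.

Call a set a \emph{candidate} if it contains all jobs of weight above $w^*$ and no job of weight at most $\varepsilon w^*/n$. The latter jobs weigh at most $\varepsilon\OPT_w$ in total. Divide the remaining jobs into $G=O(\varepsilon^{-1}\log(n/\varepsilon))$ classes, within which weights differ by a factor of at most $1+\varepsilon$. The \emph{cost} of a set is the sum, over all classes, of the largest weight in the class times the number of its jobs outside the set. Some feasible candidate has cost at most $(1+\varepsilon)\OPT_w$.

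\paragraph{Summaries.} Let $\lambda=\lfloor\log_2n\rfloor+1$ and $q=\lceil\lambda/\varepsilon\rceil$. Let $D_i=(i-2^e,i]$, where $2^e$ is the largest power of two dividing $i$. The binary expansion of $i$ partitions $[i]$ into at most $\lambda$ \emph{current} intervals of this form. In passing from $i-1$ to $i$, the current intervals shorter than $D_i$ merge with $\{i\}$ to form $D_i$. A \emph{block} is the set of jobs of one class in one current interval.

For a candidate $S$, we define a \emph{summary} $Q_i\subseteq[i]$ and a set $T_i\subseteq S\cap[i]$, starting from $Q_0=T_0=\emptyset$. At step $i$, take $Q=Q_{i-1}$ and $T=T_{i-1}$, and add $i$ to both if $i\in S$. Then compress each block $K\subseteq D_i$ as follows, with $h=\lfloor|K\setminus Q|/q\rfloor$.
\begin{enumerate}
\item List $K$ by rank, and mark every $(h+1)$th job of $K\setminus Q$. There are fewer than $q$ marks. They cut the unmarked jobs into at most $q$ runs, each with at most $h$ jobs outside $Q$.
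\item In each run, replace the jobs of $Q$ by the same number of highest-ranked jobs of the run.
\item Delete the $h$ highest-ranked jobs of $Q\cap K$ from $Q$, and the $h$ highest-ranked jobs of $T\cap K$ from $T$. If there are fewer than $h$, delete all of them.
\end{enumerate}
The resulting sets are $Q_i$ and $T_i$. After step $i$, every block $K$ satisfies
\begin{equation}\label{eq:summary}
|T_i\cap K|=|Q_i\cap K|\qquad\text{and}\qquad m_{T_i\cap K}\le m_{Q_i\cap K}\le m_{S\cap K}.
\end{equation}
To see this, note first that these relations are preserved by disjoint unions. A rank threshold splits at most one run, so operation~2 raises each value of $m_{Q\cap K}$ by an amount between $0$ and $h$. Operation~3 replaces each of the first two functions $m$ by $(m-h)_+$. Hence compression preserves \eqref{eq:summary} as well. Jobs outside the classes are never moved or deleted, and therefore $m_{T_i}\le m_{Q_i}\le m_{S\cap[i]}$.

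A compression multiplies $|K\setminus Q|$ by at most $1+1/q$. By induction on $e$, a block in an interval of length $2^e$ satisfies $|K\setminus Q_i|\le(1+1/q)^{e+1}|K\setminus S|$. Thus $T_n$ and $Q_n$ have the same cost, and this cost is at most $(1+1/q)^\lambda\le\exp(\varepsilon)$ times that of $S$.

\paragraph{The DP.} Call a candidate $S$ \emph{accepted} if $\bar p(S\cap[i])+\varphi(Q_i)\le d_i$ for all $i$. By rank-monotonicity, every feasible candidate is accepted. Conversely, if $S$ is accepted, then $T_n$ is feasible, since $T_n\cap[i]\subseteq T_i$ and $W(T_i)\le\bar p(S\cap[i])+\varphi(Q_i)$.

The summary $Q_i$ depends only on $Q_{i-1}$ and on whether $i\in S$. For each pair $(i,Q_i)$, it therefore suffices to keep one prefix $S\cap[i]$ of least nominal time among those that satisfy the first $i$ inequalities. This DP finds an accepted candidate whose final summary has minimum cost. Its set $T_n$ is feasible, and the jobs outside $T_n$ weigh at most $((1+\varepsilon)\exp(\varepsilon)+\varepsilon)\OPT_w$.

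In each of the at most $\lambda G$ blocks, $Q_i$ is a union of at most $q$ intervals of the rank order of the block. The DP thus has $n^{O(q\lambda G)}$ states. Dividing $\varepsilon$ by a constant completes the proof.
\end{proof}

\section{The Ex Post Variant}\label{sec:expost}

We return to unweighted jobs and the set \eqref{eq:unc}, and consider \EP.

\subsection{Hardness with a Single Deviation}

We show that one deviation is enough to express a deterministic problem with two criteria.

\begin{definition}
Bicriteria problem: Given jobs with positive integer processing times $p_j$ and due dates $d_j\ge0$, and integers $k\ge0$ and $\ell\ge1$, decide whether some schedule has at most $k$ tardy jobs and completes every job $j$ by time $d_j+\ell$.
\end{definition}

This problem is strongly NP-complete \citep[Theorem~1]{HHPS}. Our positivity assumptions are harmless, since jobs of length zero can be deleted and the EDD rule solves the case $\ell=0$. We may also assume that $k$ is at most the number of jobs.

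\begin{lemma}\label{lem:bi}
The bicriteria problem reduces in polynomial time to \EP\ with $\Gamma=1$ and $k_u=k+2$. The reduction keeps polynomially bounded numbers polynomially bounded.
\end{lemma}
\begin{proof}
Let $P=\sum_jp_j$. Each original job $j$ gets nominal time $p_j$, deviation $0$ and due date $d_j+\ell$. We add an \emph{opening} job with deviation $\ell$ and due date $0$, and $k+1$ \emph{closing} jobs with deviation $P+\ell+1$ and due date $P+\ell$. All added jobs have nominal time $0$. We ask for a schedule of value at most $k+1$.

$(\Longrightarrow)$ Process the opening job, then a solution of the bicriteria problem, and then the closing jobs. If the opening job deviates, then it and at most $k$ original jobs are tardy, while the closing jobs are on time. In every other scenario, only closing jobs can be tardy.

$(\Longleftarrow)$ Take a schedule of value at most $k+1$, and let $C_j$ be the nominal completion time of the original job $j$. If the first closing job in the schedule deviates, then all $k+1$ closing jobs are tardy, so every other job is on time. It follows that $C_j\le d_j+\ell$ for all original jobs, and that the opening job precedes all of them. Now let the opening job deviate. It is tardy, and job $j$ finishes at time $C_j+\ell$. Hence at most $k$ original jobs have $C_j>d_j$.
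\end{proof}

To obtain hardness for $k_u$, we need hardness of the bicriteria problem for the parameter $k$. The following reduction is in the spirit of the W[1]-hardness proof for unsplittable flow cover by \citet{CMW}. In our setting, all covering intervals must have the same length $\ell$.

\begin{lemma}\label{lem:biW}
There is a polynomial-time reduction from $k$-sum to the bicriteria problem in which the bound on the number of tardy jobs is $2k$.
\end{lemma}
\begin{proof}
Put $M=(2k+3)A$, $L=(k+1)M$ and $\ell=hL$. For $0\le t\le2h$, define
\[
e_t=\begin{cases}0&t<h,\\ kM-B&t=h,\\ kM-A&h<t<2h,\\ kM+B&t=2h.\end{cases}
\]
For each $t\in[2h]$, create \emph{big job} $t$ with due date $tL$. Its length is $M-a_t$ if $t\le h$, and $M+a_{t-h}$ otherwise. Add \emph{filler} jobs with due date $tL$ and lengths at most $A$, so that the jobs due at $tL$ have total length $L+e_t-e_{t-1}$. This total is at least $L-A\ge M+A$, and $O(k^2)$ fillers suffice for each $t$. The jobs due by time $tL$ now have total length $tL+e_t$.

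Call a set $X$ of jobs \emph{valid} if all jobs can be on time once the due dates in $X$ are increased by $\ell$. The bicriteria instance is a yes-instance exactly when some valid set has at most $2k$ jobs. Let $X_t=\{j\in X:(t-h)L<d_j\le tL\}$. All modified due dates are multiples of $L$, and the total length of all jobs is less than $(2h+1)L$. By the EDD rule, $X$ is therefore valid if and only if
\begin{equation}\label{eq:cover}
p(X_t)\ge e_t\qquad\text{for }h\le t\le2h.
\end{equation}

$(\Longrightarrow)$ Given a solution $Y$ of $k$-sum, let $X$ consist of the big jobs $y$ and $h+y$ for $y\in Y$. For $h\le t\le2h$, the set $X_t$ contains exactly one job of each such pair. Hence $p(X_t)\ge kM-B$, and $p(X_{2h})=kM+B$. So \eqref{eq:cover} holds.

$(\Longleftarrow)$ Let $X$ be valid with $|X|\le2k$. A subset of $X$ with fewer than $k$ big jobs has length at most $(k-1)M+A+2kA=kM-2A$. Thus every set $X_t$ in \eqref{eq:cover} contains at least $k$ big jobs. The sets $X_h$ and $X_{2h}$ are disjoint, so $X$ consists of big jobs $y\in Y$ and $h+y$, $y\in Y'$, for two $k$-element sets $Y,Y'\subseteq[h]$.

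Counting the big jobs in $X_{h+t}$ gives $|Y'\cap[t]|\ge|Y\cap[t]|$ for all $t\in[h]$. Since the numbers $a_i$ are sorted, this implies $a(Y')\le a(Y)$. Finally, \eqref{eq:cover} gives $a(Y)\le B$ for $t=h$, and $a(Y')\ge B$ for $t=2h$. Therefore $a(Y)=B$.
\end{proof}

\begin{theorem}\label{thm:expost}
For $\Gamma=1$, the problem \EP\ is strongly NP-hard, and it is W[1]-hard with respect to $k_u$. Under the ETH, it cannot be solved in $f(k_u)N^{o(k_u)}$ time.
\end{theorem}
\begin{proof}
Strong NP-hardness follows from Lemma~\ref{lem:bi} and the theorem of \citet{HHPS}. Lemmas~\ref{lem:biW} and~\ref{lem:bi} together reduce $k$-sum to instances with $\Gamma=1$ and $k_u=2k+2$, which gives the other two claims.
\end{proof}

\subsection{An XP Algorithm for the Number of Uncertain Jobs}

\begin{theorem}\label{thm:xp}
For arbitrary $\Gamma$ and $k_u\ge1$, the problem \EP\ can be solved in $f(k_u)\,n^{O(k_u^2)}$ time, where $f$ is computable.
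\end{theorem}
\begin{proof}
There are at most $2^{k_u}$ distinct scenarios. Let $\mu$ be the minimum number of tardy jobs in the deterministic instance formed by the certain jobs, that is, those with $\hat p_j=0$. Placing the uncertain jobs last shows that the optimum is at most $\mu+k_u$.

Fix an optimal schedule. Call a certain job \emph{safe} if it is on time in every scenario, \emph{lost} if it is tardy in every scenario, and \emph{critical} otherwise. Deleting the uncertain jobs delays no job, so at least $\mu$ jobs are lost. Hence at most $k_u$ critical jobs are tardy in any one scenario.

The uncertain jobs cut the schedule into $k_u+1$ possibly empty stretches of certain jobs. The first stretch has no critical job. In any other stretch, all jobs have the same uncertain predecessors, so a single scenario makes all its critical jobs tardy. Thus the set $Y$ of uncertain and critical jobs has at most $k_u^2+k_u$ elements.

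Move the lost jobs to the end. Then consider the safe jobs $j$ in decreasing order of index. If $j$ precedes a safe job of smaller index, move $j$ directly behind the last such job $i$. In every scenario, $j$ now finishes when $i$ did before, and $d_i\le d_j$. No other job is delayed. We obtain an optimal schedule in which the set $S$ of safe jobs is in index order. Each $y\in Y$ is then preceded by exactly the safe jobs in $S\cap[c_y]$, for some indices $c_y$ that are nondecreasing along the order of $Y$.

Enumerate $Y$, its order, the indices $c_y$, and, for each $y\in Y$, the set of scenarios in which $y$ is required to be on time. There are $f(k_u)n^{O(k_u^2)}$ choices. For a fixed choice, we seek a largest set $S\subseteq[n]\setminus Y$ such that these requirements hold and the jobs of $S$ are always on time. The requirements for $y$ amount to a known upper bound on $\bar p(S\cap[c_y])$. The requirement for $j\in S$ is a known upper bound on $\bar p(S\cap[j])$. A DP that stores the least value of $\bar p(S\cap[i])$ for each $i$ and each cardinality therefore finds such a set in polynomial time.

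For the correct choice, placing the remaining jobs last gives an optimal schedule. We evaluate all the resulting schedules on all scenarios and return the best one.
\end{proof}

\section{Summary and Discussion}\label{sec:summary}

When due dates must be guaranteed under budgeted uncertainty, the number of tardy jobs can be approximated within $1+\varepsilon$ in $n^{O(1/\varepsilon)}$ time, for any budget and any set of due dates. Under the ETH, the exponent has the best possible order. The main reason is the balance \eqref{eq:balance}: in each window, few enough jobs are rejected to charge them to the optimum, and yet enough to let $O(1/\varepsilon)$ counters replace the $\Gamma$ largest deviations.

For the ex post variant, both questions of \citet{GS} have negative answers. There is no XP algorithm for $\Gamma$ unless $\mathrm P=\mathrm{NP}$, and no FPT algorithm for $k_u$ unless $\mathrm{FPT}=\mathrm W[1]$. Exchanging the sum and the maximum in the objective thus changes the complexity for both parameters.

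Three questions remain. For weighted jobs we obtained only a QPTAS, and it is open whether a PTAS exists. Our schemes do not apply to the ex post variant, whose approximability is open even for $\Gamma=1$. Finally, Theorems~\ref{thm:expost} and~\ref{thm:xp} leave a gap between a linear and a quadratic exponent in $k_u$.

\end{document}
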